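# The exact first-order risk of local polynomial ridge regression estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

For random design nonparametric regression on an interval, Deng, Chu and Cheng (J. Statist. Plann. Inference 93 (2001) 225–238) state sufficient conditions for the local linear ridge regression estimator to have the classical asymptotic mean-square error. In this paper, the unconditional mean-square error of the ridge estimator of any degree $p\ge1$ is determined up to a factor $1+o(1)$. The formula is uniform in the estimation point and in all bounded nonrandom ridge parameters, not both zero. We assume a positive Lipschitz design density, a regression function with $p+1$ continuous derivatives, a bandwidth with $h\to0$ and $nh\to\infty$, and a compactly supported kernel satisfying a condition met by the usual polynomial kernels. The variance contains an explicit additional term, produced by windows holding exactly $p+1$ design points. It grows like $\lambda^{-1/2}\log^{p-1}(1/\lambda)$ as the ridge $\lambda$ decreases. For ridge parameters tending to zero, we deduce necessary and sufficient conditions for the classical formula to hold at interior points, at the endpoints, and after integration. These show that the earlier conditions can be relaxed for interior and integrated errors, and that they must be supplemented by an exponentially small lower bound on the ridge.

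*MSC:* 62G08; 62J07

*Keywords:* Boundary effect; Finite-sample behavior; Local polynomial estimator; Ridge regression; Sparse design; Unconditional variance

## 1. Introduction

The local linear estimator (LLE) owes its standing in kernel regression to its minimax efficiency (Fan, 1993) and its good behavior at the boundary (Fan and Gijbels, 1992). Accounts of the local polynomial estimator (LPE) of general degree are given by Ruppert and Wand (1994) and Fan and Gijbels (1996).

The classical asymptotic mean-square error (AMSE) of these estimators is derived conditionally on the design. Seifert and Gasser (1996) show that, with a compactly supported kernel, the unconditional variance is infinite. They trace this to windows containing a few clustered design points, and propose ridge regression as a remedy; see also Seifert and Gasser (2000). Other remedies add a small number to the denominator of the LLE (Fan, 1993), or shrink the LLE towards a stable estimator (Cheng et al., 1997).

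Two studies are closest to ours. Hall and Marron (1997) ask how small the shrinkage parameter of the LLE may be, and give necessary and sufficient conditions on its size for the classical formula to hold. Deng et al. (2001) treat the local linear ridge regression estimator (LLRRE), with ridge parameters $\lambda_0$ for the intercept and $\lambda_1$ for the slope. They bound its finite-sample variance by a quantity growing like $\lambda_1^{-2}$. Their main theorem states that it has the AMSE of the LLE if $\lambda_0=o(h^2)$ and $0<\lambda_1=o(h)$. Both studies concern degree one. For higher degrees, Jirak et al. (2025) give upper bounds for a ridge estimator with a prescribed penalty and functional covariates.

Our purpose is to find the unconditional risk itself, for every degree, including the range of ridge parameters in which the classical formula fails. Under the smoothness and kernel conditions of Section 3, we obtain three results.

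1. A finite-sample variance bound whose dependence on the ridge has the correct order.
2. A formula for the mean-square error with relative error $o(1)$, uniform over all bounded nonrandom ridge parameters that are not both zero.
3. For ridge parameters tending to zero, necessary and sufficient conditions for the classical formula to hold.

The second and third results use a mild kernel condition that Deng et al. do not impose. Without it, we determine the additional variance term up to a factor $e^{o(nh)}$. To our knowledge, the exact formula is new even for degree one, and the necessary and sufficient conditions are new for higher degrees. For degree one, the third result overlaps in subject with Hall and Marron (1997), and we claim no priority for the existence of a lower restriction on the ridge. Our description of that paper rests on its abstract and on the account in Deng et al., not on its full text.

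Section 2 defines the estimator, Section 3 states and discusses the results, and Section 4 works out an example. All proofs are in the appendix.

## 2. Regression settings and estimators

We observe independent and identically distributed pairs $(X_j,Y_j)$ satisfying

$$Y_j=m(X_j)+\varepsilon_j,\qquad j=1,\dots,n. \tag{1}$$

The design points have density $f$ on $[0,1]$. The errors are independent of the design and have mean $0$ and variance $\sigma^2\in(0,\infty)$.

Fix a degree $p\ge1$, and put $u(z)=(1,z,\dots,z^p)^T$ and $e_0=(1,0,\dots,0)^T$. Coordinates are numbered from $0$. For a kernel $K$, a bandwidth $h$ and $x\in[0,1]$, let $\nu=nh$, $Z_j=(x-X_j)/h$, and

$$S=\nu^{-1}\sum_{j=1}^nK(Z_j)u(Z_j)u(Z_j)^T,\qquad T=\nu^{-1}\sum_{j=1}^nK(Z_j)u(Z_j)Y_j.$$

The local polynomial ridge regression estimator is

$$\hat m(x)=e_0^T(S+\Lambda)^{-1}T,\qquad \Lambda=\operatorname{diag}(\lambda_0,\lambda_1,\dots,\lambda_1), \tag{2}$$

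with $\hat m(x)=0$ when $S+\Lambda$ is singular. For $p=1$ this is the LLRRE in the normalization of Deng et al. (2001). For $\Lambda=0$ it is the LPE. Throughout, $\lambda=\max(\lambda_0,\lambda_1)$.

## 3. Results

The following assumptions will be used.

(A1) $m$ has $p+1$ continuous derivatives on $[0,1]$.

(A2) $f$ is positive and Lipschitz continuous on $[0,1]$.

(A3) $K$ is a bounded symmetric probability density, continuous almost everywhere and zero outside $[-1,1]$.

(A4) $0<h\le1/2$ and $\nu\ge1$. The ridge parameters are nonrandom and nonnegative, and $0<\lambda\le\bar\lambda$ for a fixed constant $\bar\lambda$.

(A5) $n\to\infty$, $h\to0$ and $\nu\to\infty$.

(A6) $\int_{\{K>0\}}K(z)^{-\gamma}\,dz<\infty$ for some $\gamma>0$.

For $p=1$, the conditions on $m$, $f$, $K$ and $h$ in (A1)–(A5) are implied by those of Deng et al. Condition (A6) holds for the uniform, triangular, Epanechnikov, biweight, triweight and tricube kernels.

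Let $X^*=(X_1,\dots,X_n)$, $K^0=\sup K$ and $J=[-1,1]\cap[(x-1)/h,x/h]$. Put $g(z)=f(x-hz)$ on $J$ and $g(z)=0$ elsewhere. Define

$$\bar S=\int_Juu^TKg\,dz,\qquad c=(\bar S+\Lambda)^{-1}e_0,\qquad \ell(z)=c^Tu(z)K(z),$$

$$\beta^*=(\bar S+\Lambda)^{-1}\int_Ju(z)m(x-hz)K(z)g(z)\,dz.$$

The regular parts of the bias and variance are given by

$$B=\beta_0^*-m(x),\qquad V=\int_J\ell(z)^2\big[\sigma^2+\{m(x-hz)-u(z)^T\beta^*\}^2\big]g(z)\,dz. \tag{3}$$

To describe sparse windows, let $\theta=P\{K(Z_1)>0\}$ and $\mu=n\theta$. Then $P_0(x)=(1-\theta)^n$ is the probability of an empty window. Set

$$\phi(t)=t^{-1/2}\log^{p-1}(e+1/t),\qquad \alpha(z)=\lambda_0z^{2p}+\lambda_1\sum_{i=1}^p\binom pi^2z^{2(p-i)},$$

$$R=\frac{\pi\,\nu^{p+1/2}f(x)^{p+1}P_0(x)\log^{p-1}(e+1/\lambda)}{2\sqrt2\;p!\,(p-1)!}\int_Jz^{2p}\Big\{\frac{K(z)}{\alpha(z)}\Big\}^{1/2}dz. \tag{4}$$

The letter $C$ denotes positive constants that do not depend on $n,h,x,\lambda_0,\lambda_1$, and $\asymp$ denotes equality up to such constants. Since $\lambda z^{2p}\le\alpha(z)\le C\lambda$ on $J$, and $J$ contains $[-1,0]$ or $[0,1]$, we have

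$$\mu\asymp\nu,\qquad R\asymp\nu^{p+1/2}P_0(x)\phi(\lambda). \tag{5}$$

**Theorem 3.1.** *Assume* (A1)–(A4). *For each $x\in[0,1]$, almost surely,*

$$\operatorname{Var}\{\hat m(x)\mid X^*\}\le\sigma^2\Big\{1+\Big(\frac{pK^0}{4\nu\lambda}\Big)^{1/2}\Big\}^2,\qquad |\operatorname{Bias}\{\hat m(x)\mid X^*\}|\le C. \tag{6}$$

*Moreover, for each $\epsilon\in(0,1)$,*

$$\operatorname{Var}\{\hat m(x)\}\le C_\epsilon\{\nu^{-1}+e^{-(1-\epsilon)\mu}\phi(\lambda)\}, \tag{7}$$

$$|\operatorname{Bias}\{\hat m(x)\}-B|\le C\nu^{-1}. \tag{8}$$

**Theorem 3.2.** *Assume* (A1)–(A6). *Uniformly in $x\in[0,1]$ and in the ridge parameters allowed by* (A4),

$$\operatorname{Var}\{\hat m(x)\}=\{1+o(1)\}(\nu^{-1}V+\sigma^2R), \tag{9}$$

$$\operatorname{MSE}\{\hat m(x)\}=\{1+o(1)\}(B^2+\nu^{-1}V+\sigma^2R). \tag{10}$$

*If* (A6) *is omitted, the right-hand sides remain lower bounds. They become upper bounds when $R$ is replaced by $e^{o(\nu)}R$, with the same uniformity.*

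For the last theorem, let $M=\int_Juu^TK\,dz$ and $\ell_0(z)=e_0^TM^{-1}u(z)K(z)$. The classical AMSE of the LPE is $B_0^2+\nu^{-1}V_0$, where

$$B_0=\frac{(-h)^{p+1}m^{(p+1)}(x)}{(p+1)!}\int_Jz^{p+1}\ell_0(z)\,dz,\qquad V_0=\frac{\sigma^2}{f(x)}\int_J\ell_0(z)^2\,dz.$$

Put $r=(h^{2p+2}+\nu^{-1})^{1/2}$. We say that the *classical formula holds at $x$* if

$$\operatorname{MSE}\{\hat m(x)\}-B_0^2-\nu^{-1}V_0=o(r^2)$$

for every $m$ satisfying (A1). We say that it *holds after integration* if the integral of the left-hand side against $f(x)\,dx$ is $o(r^2)$ for every such $m$. Three cases are distinguished.

| Case | Criterion | $\kappa$ | $P_*$ |
|---|---|---|---|
| (i) | at a fixed $x\in(0,1)$ | $2$ | $P_0(x)$ |
| (ii) | at $x=0$ or $x=1$ | $1$ | $P_0(x)$ |
| (iii) | after integration | $3/2$ | $\int_0^1P_0(x)\,dx$ |

**Theorem 3.3.** *Assume* (A1)–(A6) *and $\lambda\to0$. Put $\lambda^*=\nu^{4p-1}P_*^2r^{-4}$. In each of the cases* (i)–(iii), *the classical formula holds if and only if*

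$$\lambda_0+\lambda_1h^\kappa=o(r)\qquad\text{and}\qquad\lambda/\lambda^*\to\infty. \tag{11}$$

*If* (A6) *is omitted, these conditions are still necessary. They are sufficient when the second is strengthened to $\lambda\ge e^{\epsilon\nu}\lambda^*$ for some fixed $\epsilon>0$.*

Several comments follow.

**Remark 3.1** (*The finite-sample bounds*). For $p=1$, Theorem 3.1 of Deng et al. bounds the conditional variance by $\sigma^2(1+2K^0\lambda_1^{-1}h^{-1})^2$. As $\lambda\to0$, the bound (6) grows only like $\lambda^{-1}$. The bound (7) grows like $\lambda^{-1/2}$, with an exponentially small coefficient. By (5) and the lower bound in Theorem 3.2, neither the order of $\phi(\lambda)$ nor the exponential rate $\mu$ in (7) can be improved.

**Remark 3.2** (*The conditions $\lambda_0=o(h^2)$ and $0<\lambda_1=o(h)$*). Let $p=1$ and $h=n^{-1/5}$. The first condition in (11) shows that these restrictions of Deng et al. cannot be relaxed at the endpoints. The restriction on $\lambda_1$ becomes $o(1)$ at interior points and $o(h^{1/2})$ after integration.

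Their restrictions are not sufficient as stated, however. The choice $\lambda_0=0$, $\lambda_1=e^{-n}$ satisfies them, yet (5) and Theorem 3.2 give $\operatorname{Var}\{\hat m(x)\}\to\infty$. The second condition in (11) is what is missing.

**Remark 3.3** (*The origin and size of the threshold*). The term $R$ comes from windows with exactly $p+1$ design points. There the interpolation weight of a point is inversely proportional to a product of $p$ distances. The density of this product near zero supplies the logarithm in (4), which is absent for $p=1$. If $K>0$ on $(-1,1)$, then $\log(1/\lambda^*)\sim4nhf(x)$ in case (i) and $\log(1/\lambda^*)\sim2nhf(x)$ in case (ii), whatever the degree.

**Remark 3.4** (*The role of* (A6)). Formula (9) is not true for all kernels satisfying (A3). Take $K(z)\propto\exp\{-(1-z^2)^{-2}\}$ on $(-1,1)$, $f\equiv1$, $x=1/2$, $h=n^{-1/5}$, $\lambda_0=0$ and $\lambda_1=e^{-5\nu}$. It is shown at the end of the appendix that the ratio of $\operatorname{Var}\{\hat m(x)\}$ to $\nu^{-1}V+\sigma^2R$ then tends to infinity.

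## 4. An example

Consider the LLRRE with the uniform design, the Epanechnikov kernel, $h=n^{-1/5}$, $\lambda_0=0$ and $\lambda_1\to0$. We have $\int K^2=3/5$ and $\int z^2K^{1/2}=\sqrt3\,\pi/16$. Hence, for $x\in[h,1-h]$, formula (9) reads

$$\operatorname{Var}\{\hat m(x)\}\sim\sigma^2\Big\{\frac3{5nh}+\frac{\sqrt6\,\pi^2}{64}\,\frac{(nh)^{3/2}(1-2h)^n}{\lambda_1^{1/2}}\Big\}.$$

In particular, if $\lambda_1=t\,n^4(1-2h)^{2n}$ with $t>0$ fixed, the classical variance is multiplied in the limit by $1+5\sqrt6\,\pi^2/(192\sqrt t)\approx1+0.63/\sqrt t$.

Direct integration gives $\int_0^1P_0(x)\,dx\sim2(1-h)^n/n$. Theorem 3.3 therefore yields Table 1, in which $a_n\ll b_n$ means $a_n=o(b_n)$.

Table 1. Exact ranges of $\lambda_1\to0$ for which the classical formula holds.

| Criterion | Range |
|---|---|
| Interior point | $n^4(1-2h)^{2n}\ll\lambda_1\ll1$ |
| Endpoint | $n^4(1-h)^{2n}\ll\lambda_1\ll n^{-1/5}$ |
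| Integrated | $n^2(1-h)^{2n}\ll\lambda_1\ll n^{-1/10}$ |

## Appendix: Proofs

Call a design point *active* if $K(Z_j)>0$. Let $N$ be the number of active points, and $z_1,\dots,z_N$ their values of $Z_j$, which are almost surely distinct. Put $w_j=K(z_j)$ and

$$G=\nu S=\sum_jw_ju(z_j)u(z_j)^T,\qquad A=\nu\Lambda,\qquad a=\nu\lambda.$$

The weights of the active responses in $\hat m(x)$ are $q_j=w_je_0^T(G+A)^{-1}u(z_j)$, or zero if $G+A$ is singular. Thus $\operatorname{Var}\{\hat m(x)\mid X^*\}=\sigma^2Q$, where $Q=\sum_jq_j^2$.

Write $s(G)$ for the smallest eigenvalue of $G$. For a set $I$ of active indices, let

$$D_{I,i}=\prod_{j\in I\setminus\{i\}}|z_i-z_j|,\qquad D_I=\min_{i\in I}D_{I,i}.$$

Given $N=k$, the $z_j$ are independent, with a common density that is bounded by $C$ and vanishes where $K=0$. We write $E_k$ for the corresponding expectation. The eigenvalues of $\bar S$, of $M$ and of $\int_Juu^TK^2g\,dz$ lie in a fixed interval $[s_0,C]$ with $s_0>0$. The letters $\delta$ and $\eta$ denote small positive constants.

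**Lemma A.1.** *Let $N\ge1$ and $k=\min(N,p+1)$.*

(a) *$Q^{1/2}\le1+\{pK^0/(4a)\}^{1/2}$ and $Q\le K^0/s(G)$.*

(b) *$|\sum_jq_jm(x-hz_j)|\le C$.*

(c) *If $a\le1$, then $Q\le C\sum_{|I|=k}\sum_{i\in I}(D_{I,i}^2+a)^{-1}$. If also $N=p+1$, then $q_i^2\le C(D_{I,i}^2+a)^{-1}$, where $I$ is the set of all active indices.*

(d) *If $|I|=p+1$, then $s(G)\ge C^{-1}D_I^2\min_{j\in I}w_j$.*

**Proof.** For (a)–(c) we may assume that $G+A$ is invertible. With $\xi=(G+A)^{-1}e_0$,

$$Q\le K^0\xi^TG\xi=K^0(\xi_0-\xi^TA\xi)\le K^0(\xi_0-\nu\lambda_0\xi_0^2).$$

This gives $Q\le K^0/s(G)$. It also gives $Q\le K^0/(4a)$ when $\lambda=\lambda_0$.

Now let $\lambda_1>0$, and put $v_j=(z_j,\dots,z_j^p)^T$. For any responses $y_j$, let $\bar v$ and $\bar y$ be the means with weights $w_j$, and set $\Gamma=\sum_jw_j(v_j-\bar v)(v_j-\bar v)^T$. Eliminating the intercept from the normal equations gives

$$\sum_jq_jy_j=\rho\Big\{\bar y-\bar v^T(\Gamma+\nu\lambda_1\mathrm{Id})^{-1}\sum_jw_j(v_j-\bar v)y_j\Big\}. \tag{A.1}$$

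Here $\rho=1$ if $\lambda_0=0$. By the Sherman–Morrison formula, a positive $\lambda_0$ only introduces a factor $\rho\in(0,1)$ that does not depend on $y$.

The coefficient vector of $\bar y$ has norm at most $1$. That of the second term has squared norm at most

$$K^0\bar v^T\Gamma(\Gamma+\nu\lambda_1\mathrm{Id})^{-2}\bar v\le pK^0/(4\nu\lambda_1).$$

This completes (a).

Let $b=(b_0,\tilde b^T)^T$ be any unpenalized weighted least squares solution for $y$. Then $\bar y=b_0+\bar v^T\tilde b$ and $\sum_jw_j(v_j-\bar v)y_j=\Gamma\tilde b$. So (A.1) equals $\rho\{b_0+\nu\lambda_1\bar v^T(\Gamma+\nu\lambda_1\mathrm{Id})^{-1}\tilde b\}$, which is at most $C\|b\|$ in absolute value. This bound extends to $\lambda_1=0$ by continuity.

Let $b_I(y)$ be the coefficient vector of the polynomial of degree below $|I|$ that interpolates $y$ on $I$. If $N\le p+1$, the interpolant on all active points is a least squares solution. If $N>p+1$, the solution is a convex combination of the $b_I(y)$ with $|I|=p+1$. This is Jacobi's classical identity, a consequence of Cramer's rule and the Cauchy–Binet formula; see Ben-Tal and Teboulle (1990). In either case,

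$$\Big|\sum_jq_jy_j\Big|\le C\max_{|I|=k}\|b_I(y)\|. \tag{A.2}$$

The divided differences of $z\mapsto m(x-hz)$ of order at most $p$ are bounded. Newton's interpolation formula and (A.2) therefore give (b).

Lagrange's formula gives

$$\|b_I(y)\|\le C\sum_{i\in I}|y_i|/D_{I,i}. \tag{A.3}$$

Taking $y=q$ in (A.2) yields $Q\le C\max_{|I|=k}D_I^{-2}$. When $N=p+1$, taking for $y$ the $i$th unit vector yields $|q_i|\le C/D_{I,i}$. Together with the bound $Q\le C/a$ from (a), these prove (c).

Finally, for any vector $b$, apply (A.3) with $y_i=b^Tu(z_i)$. This gives $\|b\|^2\le CD_I^{-2}(\min_{j\in I}w_j)^{-1}b^TGb$, which is (d). □

We shall use the following change of variables. For $1\le l\le p$ and $y\in[-2,2]^l$, put $D=\prod_j|y_j|$ and write $y_j=\pm2(2^{-l}D)^{\omega_j}$, where $\omega_j\ge0$ and $\sum_j\omega_j=1$. On each of the $2^l$ orthants,

$$dy=\log^{l-1}(2^l/D)\,dD\,d\omega,\qquad0<D<2^l, \tag{A.4}$$

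where $d\omega$ is Lebesgue measure on the simplex, of total mass $1/(l-1)!$. Substituting $D=t\sqrt a$ shows that, for $a\le1$ and $0\le\zeta\le1/2$,

$$\int_{[-2,2]^l}\frac{D^\zeta}{D^2+a}\,dy\le Ca^{\zeta/2}\phi(a). \tag{A.5}$$

Also, by (A.4), the set $\{D\le t\}$ has measure at most $Ct^{1/2}$.

Let $G_1$ be the matrix $G$ formed from a block of $p+1$ independent active points. Lemma A.1(d) and the last observation give

$$P\{s(G_1)\le t\}\le C\,\big|\{z:0<K(z)\le t^{1/2}\}\big|+Ct^{1/8}. \tag{A.6}$$

The right-hand side tends to $0$ with $t$. Under (A6), it is at most $Ct^\eta$ for $t\le1$.

**Lemma A.2.** *For each fixed $k$ and $a\le1$, we have $E_kQ\le C_k\phi(a)$. Under* (A6), *there are $\eta>0$ and $k_0\ge p+2$ such that:*

(a) *$E_kQ\le C_ka^\eta\phi(a)$ for $k\ge p+2$ and $a\le1$;*

(b) *$E_kQ^2\le C$ for all $k\ge k_0$ and all $a$.*

**Proof.** The first statement follows from Lemma A.1(c) and (A.5), with $y_j=z_j-z_i$.

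For (a), put $\tau=a^{1/(8p)}$. Fix $I$, $i\in I$ and an active index $l$. Use as integration variables $z_l$ and the differences $z_j-z_i$ for $j\in I\setminus\{i\}$, together with $z_i$ if $l\notin I$. The Jacobian has absolute value $1$. By (A.5) and (A6),

$$E_k\{(D_{I,i}^2+a)^{-1};\,w_l\le\tau\}\le C\tau^\gamma\phi(a).$$

Summing over $I$, $i$ and $l$ gives $E_k(Q;\min_jw_j\le\tau)\le C_k\tau^\gamma\phi(a)$.

Suppose instead that $\min_jw_j>\tau$. Among the first $p+2$ active points, let $\{l,l'\}$ be a closest pair. Let $I$ consist of these $p+2$ indices without $l$, and choose $i$ with $D_{I,i}=D_I$. Each factor of $D_{I,i}$ is at least $|z_l-z_{l'}|$. This fact and Lemma A.1(a),(d) give

$$|z_l-z_{l'}|\le D_{I,i}^{1/p},\qquad Q\le C\tau^{-1}(D_{I,i}^2+a)^{-1}.$$

Sum over the possible triples $(l,l',i)$ and integrate over $z_l$ first. This produces a factor at most $CD_{I,i}^{1/p}\le CD_{I,i}^{1/(2p)}$. Then (A.5) gives

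$$E_k(Q;\min_jw_j>\tau)\le C\tau^{-1}a^{1/(4p)}\phi(a)=Ca^{1/(8p)}\phi(a).$$

This proves (a).

For (b), note that $s(G)$ is at least the smallest eigenvalue of the matrix of any block. By (A.6), a sufficiently large fixed number of disjoint blocks gives $P\{s(G)\le t\mid N=k\}\le Ct^3$ for $t\le1$. Now use $Q\le K^0/s(G)$. □

**Lemma A.3.** *Consider $p+1$ active points, now labelled $z_0,\dots,z_p$, and put*

$$\mathcal I=\int q_0^2\prod_{j=0}^pg(z_j)1\{K(z_j)>0\}\,dz_0\cdots dz_p.$$

*If $h\to0$ and $a\to0$, then, uniformly in $x$ and $\Lambda/\lambda$,*

$$\mathcal I\sim\frac{\pi f(x)^{p+1}\log^{p-1}(1/a)}{2\sqrt2\,(p-1)!}\int_Jz^{2p}\Big\{\frac{K(z)}{\nu\alpha(z)}\Big\}^{1/2}dz. \tag{A.7}$$

**Proof.** By compactness, it suffices to consider sequences along which $x\to x_0$, the endpoints of $J$ converge to those of an interval $J_0$, and $\Lambda/\lambda$ converges. Let $\alpha_0(z)=\lim\alpha(z)/\lambda$, so that $\alpha_0(z)\ge z^{2p}$.

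Write $z_0=z$ and $z_j=z+y_j$, and apply (A.4) with $l=p$ and $D=t\sqrt a$. Then

$$\frac{a^{1/2}\,\mathcal I}{\log^{p-1}(1/a)}=\sum_{\text{orthants}}\iiint aq_0^2\Big\{\frac{\log(2^p/(t\sqrt a))}{\log(1/a)}\Big\}^{p-1}\prod_jg(z_j)1\{K(z_j)>0\}\,dt\,d\omega\,dz,$$

where $0<t<2^p/\sqrt a$ and $|z|\le1$. By Lemma A.1(c), the integrand is at most $C(1+|\log t|)^{p-1}/(1+t^2)$, which is integrable. It remains to find its limit almost everywhere.

The integrand is eventually zero if $K(z)=0$ or $z\notin J_0$. So fix $t>0$ and a point $z\ne0$ interior to $J_0$ at which $K$ is positive and continuous. Fix also $\omega$ with distinct positive coordinates, labelled in decreasing order. Then $y_j\to0$ for all $j$, and $y_j/y_{j+1}\to0$ for $j<p$.

Put $d_i=\prod_{j\ne i}(z_i-z_j)$. Then $|d_0|=t\sqrt a$, and

$$d_0/d_1\to-1,\qquad |d_0/d_i|\sim\prod_{1\le j<i}|y_j/y_i|\to0\quad(i\ge2).$$

Let $L$ be the matrix whose $i$th column holds the coefficients of the $i$th Lagrange polynomial, $d_i^{-1}\prod_{j\ne i}(\,\cdot-z_j)$. It follows that $d_0L\to b\chi^T$, where $b$ is the coefficient vector of $(\,\cdot-z)^p$ and $\chi=(1,-1,0,\dots,0)^T$. Note that $b_0=(-z)^p$ and $b^T\Lambda b=\alpha(z)$.

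Let $W=\operatorname{diag}(w_j)$. Since $L^{-1}$ has rows $u(z_j)^T$, the weight vector is

$$q=W(W+L^TAL)^{-1}L^Te_0. \tag{A.8}$$

We have $W\to K(z)\mathrm{Id}$ and $L^TAL\to t^{-2}\alpha_0(z)\chi\chi^T$. As $\|\chi\|^2=2$, it follows that

$$d_0q\to\frac{(-z)^p\chi}{1+2\alpha_0(z)/\{t^2K(z)\}},\qquad aq_0^2\to\frac{z^{2p}t^2}{\{t^2+2\alpha_0(z)/K(z)\}^2}. \tag{A.9}$$

The ratio of logarithms tends to $1/2$, and the product over $j$ tends to $f(x_0)^{p+1}$. Also $\int_0^\infty t^2(t^2+v)^{-2}dt=\pi/(4\sqrt v)$ for $v>0$. Dominated convergence gives

$$\frac{a^{1/2}\,\mathcal I}{\log^{p-1}(1/a)}\to\frac{2^p\,2^{1-p}}{(p-1)!}\,f(x_0)^{p+1}\,\frac\pi4\int_{J_0}z^{2p}\Big\{\frac{K(z)}{2\alpha_0(z)}\Big\}^{1/2}dz>0.$$

Since $z^{2p}\{\lambda/\alpha(z)\}^{1/2}\le1$, the right-hand side of (A.7), normalized in the same way, has the same limit. □

**Proof of Theorem 3.1.** Lemma A.1(a),(b) gives (6). For the remaining statements, let $\mathcal E=\{\|S-\bar S\|\le s_0/2\}$, and put

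$$\bar m=E\{\hat m(x)\mid X^*\},\qquad U=E(T\mid X^*)-(S+\Lambda)\beta^*.$$

Both $S-\bar S$ and $U$ are averages of $n$ independent centered terms. These terms are bounded by $C/h$ and have second moments at most $C/h$. Bernstein's inequality and a fourth moment calculation give

$$P(\mathcal E^c)\le Ce^{-\delta\nu},\qquad E\|S-\bar S\|^4+E\|U\|^4\le C\nu^{-2}. \tag{A.10}$$

On $\mathcal E$ we have $\bar m-\beta_0^*=e_0^T(S+\Lambda)^{-1}U$, and hence

$$|\bar m-\beta_0^*-c^TU|\le C\|S-\bar S\|\,\|U\|.$$

On $\mathcal E^c$, the left-hand side is at most $C(1+\|U\|)$, by Lemma A.1(b). Therefore $E(\bar m-\beta_0^*-c^TU)^2\le C\nu^{-2}$. This proves (8). Computing $\operatorname{Var}(c^TU)$ directly, we also obtain

$$\operatorname{Var}(\bar m)=\nu^{-1}\int_J\ell(z)^2\{m(x-hz)-u(z)^T\beta^*\}^2g(z)\,dz+O(\nu^{-3/2}+n^{-1}).$$

Next let $S'=\nu^{-1}\sum_jw_j^2u(z_j)u(z_j)^T$. Then $0\le S'\le K^0S$ and $E\|S'-ES'\|\le C\nu^{-1/2}$. On $\mathcal E$,

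$$\nu Q=e_0^T(S+\Lambda)^{-1}S'(S+\Lambda)^{-1}e_0=c^T(ES')c+O(\|S-\bar S\|+\|S'-ES'\|).$$

Here $c^T(ES')c=\int_J\ell^2g\,dz\asymp1$. Since $\operatorname{Var}\{\hat m(x)\}=\operatorname{Var}(\bar m)+\sigma^2EQ$, we arrive at

$$\operatorname{Var}\{\hat m(x)\}=\nu^{-1}V+\sigma^2H+O(\nu^{-3/2}+n^{-1}),\qquad H=E(Q;\mathcal E^c), \tag{A.11}$$

with $V\asymp1$. Thus (7) will follow from

$$H\le C_\epsilon\{e^{-\delta\nu}+e^{-(1-\epsilon)\mu}\phi(\lambda)\}. \tag{A.12}$$

If $a>1$, then $Q\le C$, and (A.12) follows from (A.10). Let $a\le1$. By (A.6), choose $t=t(\epsilon)>0$ such that $P\{s(G_1)\le t\}\le(\epsilon/2)^{p+1}$. The part of $H$ on which $s(G)>t$ is at most $K^0t^{-1}P(\mathcal E^c)$.

On $\{s(G)\le t\}$, use Lemma A.1(c), enlarging the sum to all sets $I$ of at most $p+1$ sample indices whose points are active. A term with $|I|=k$ has expectation at most $Ch^k\phi(a)$, by (A.5).

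For each such $I$, let $G'$ be formed from a fixed set of $\max(n-p-1,0)$ observations outside $I$. This matrix is independent of the term, and $s(G)\le t$ implies $s(G')\le t$. The number $N'$ of active points in $G'$ is binomial, with mean at least $\mu-p-1$. Splitting these points into blocks of size $p+1$ gives

$$P\{s(G')\le t\}\le(2/\epsilon)^pE\{(\epsilon/2)^{N'}\}\le C_\epsilon e^{-(1-\epsilon/2)\mu}.$$

Summing over $I$, we find

$$E\{Q;s(G)\le t\}\le C_\epsilon\nu^{p+1}\phi(a)e^{-(1-\epsilon/2)\mu}.$$

Since $\phi(a)\le\phi(\lambda)$ and $\mu\asymp\nu$, this proves (A.12). □

**Proof of Theorem 3.2.** By (8), the squared bias is $B^2+o(B^2+\nu^{-1})$. It is therefore enough to treat the variance, and by (A.11) it is enough to study $H$.

We have $\log P_0(x)=-\mu\{1+O(h)\}$. So (5) and (A.12) give $H\le o(\nu^{-1})+e^{2\epsilon\mu}R$ for each fixed $\epsilon$ and all large $n$. Letting $\epsilon$ decrease slowly gives the upper bound asserted without (A6).

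It remains to show that $H\ge R-o(R+\nu^{-1})$, and that $H=R+o(R+\nu^{-1})$ under (A6). Uniformity follows if these hold along arbitrary sequences of $x$ and ridge parameters. By passing to subsequences, we need consider only two situations.

First suppose that $a\ge e^{-\mu/2}$. Then $\phi(\lambda)\le C\nu^pe^{\mu/4}$. By (5), and (A.12) with $\epsilon=1/2$, both $R$ and $H$ are $o(\nu^{-1})$.

Now suppose that $a<e^{-\mu/2}$. Then $a\to0$ and $\log(1/a)\sim\log(e+1/\lambda)$, so that $R\asymp\nu^{p+1}P_0(x)\phi(a)$. For fixed $k$ we have $P(N=k)\asymp\nu^kP_0(x)$. Moreover $\{N=k\}\subset\mathcal E^c$ for large $n$, since $\|S\|\le Ck/\nu$ on this event. By symmetry and Lemma A.3,

$$E(Q;N=p+1)=\binom n{p+1}(1-\theta)^{n-p-1}h^{p+1}(p+1)\,\mathcal I\sim\frac{\nu^{p+1}P_0(x)}{p!}\,\mathcal I\sim R.$$

This proves the lower bound. Under (A6), Lemma A.2 bounds the other contributions to $H$:

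$$E(Q;N\le p)\le CR/\nu,\qquad E(Q;p+2\le N<k_0)\le C\nu^{k_0}a^\eta R=o(R),$$

$$E(Q;\mathcal E^c,N\ge k_0)\le CP(\mathcal E^c)^{1/2}=o(\nu^{-1}).$$

The last line uses the Cauchy–Schwarz inequality. □

**Proof of Theorem 3.3.** Let $b$ have coordinates $b_i=(-h)^im^{(i)}(x)/i!$ for $0\le i\le p$. Then

$$\beta^*-b=(\bar S+\Lambda)^{-1}\Big[-\Lambda b+\int_Ju(z)\{m(x-hz)-u(z)^Tb\}K(z)g(z)\,dz\Big].$$

We have $\bar S=f(x)M+O(h)$ and $\lambda\to0$. Hence, uniformly in $x$,

$$c=f(x)^{-1}M^{-1}e_0+o(1),\qquad V=V_0+o(1),\qquad B=B_0+B_1+o(h^{p+1}),$$

where

$$B_1=-\lambda_0c_0m(x)-\lambda_1\sum_{i=1}^pc_ib_i.$$

If $m$ is a polynomial of degree at most $p$, then $B_0=0$ and $B=B_1$ exactly.

*The sparse term.* Let $R_*$ denote $R$ in cases (i) and (ii), and $\int_0^1Rf\,dx$ in case (iii). Since $\log(1/P_*)\asymp\nu$ and $\nu^{-1}\le r^2\le2$, we have $\log(1/\lambda^*)\asymp\nu$. So (5) gives

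$$R_*/r^2\asymp\phi(\lambda)/\phi(\lambda^*).$$

For $\lambda\ge\lambda^*$, the last ratio is at most $(\lambda^*/\lambda)^{1/2}$. For $\lambda\le t\lambda^*$ with $t$ fixed, it is at least $\phi(t\lambda^*)/\phi(\lambda^*)$, which tends to $t^{-1/2}$. Thus $R_*=o(r^2)$ if and only if $\lambda/\lambda^*\to\infty$. Also, $\lambda\ge e^{\epsilon\nu}\lambda^*$ implies $e^{o(\nu)}R_*=o(r^2)$.

*Sufficiency.* For all $x$ we have $|B_1|\le C(\lambda_0+\lambda_1h)$. If $x\in[h,1-h]$, the $(i,j)$ entry of $f(x)M+\Lambda$ vanishes when $i+j$ is odd, and the same is true of its inverse. Hence $c_1=O(h)$ and $|B_1|\le C(\lambda_0+\lambda_1h^2)$ for such $x$. The two bounds together give

$$\int_0^1B_1^2f\,dx\le C(\lambda_0^2+\lambda_1^2h^3).$$

So the first condition in (11) makes $B_1$ of order $o(r)$, in the $L^2$ norm in case (iii). Theorem 3.2 now gives both sufficiency statements.

*Necessity.* Suppose that the classical formula holds, and apply the lower bound of Theorem 3.2 to polynomials $m$ of degree at most $p$. This gives $R_*=o(r^2)$, which is the second condition in (11). It also gives $B_1=o(r)$, in the $L^2$ norm in case (iii). Taking $m\equiv1$ yields $\lambda_0=o(r)$, since $c_0\asymp1$.

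To treat $\lambda_1$, consider the polynomial $\psi(z)=e_0^TM^{-1}u(z)$. It satisfies $\psi(0)>0$ and $\int_Jz^i\psi K\,dz=0$ for $1\le i\le p$.

If $J=[0,1]$ or $[-1,0]$, then $\psi$ is orthogonal to all polynomials of degree below $p$ for the weight $|z|K(z)$. It therefore has $p$ zeros in the interior of $J$, all of one sign, and so $\psi'(0)\ne0$. Thus $|c_1|$ is bounded away from zero at the endpoints. By continuity of $M$ in $x/h$, the same holds for $0\le x\le\delta h$. Taking $m(t)=t$ gives $\lambda_1h=o(r)$ in case (ii), and $\lambda_1h^{3/2}=o(r)$ in case (iii).

In case (i) with $p=1$, the condition $\lambda_1h^2=o(r)$ is automatic. If $p\ge2$, then $J=[-1,1]$ for large $n$, and $\psi(z)=\psi_1(z^2)$ for a polynomial $\psi_1$ of degree at most $k=\lfloor p/2\rfloor$. Since $\psi$ is orthogonal to $1,z^2,\dots,z^{2k-2}$ for the weight $z^2K(z)$, the polynomial $\psi_1$ has $k$ positive zeros. Hence $\psi_1'(0)\ne0$, and $|c_2|$ is bounded away from zero. Taking $m(t)=(t-x)^2$ gives $\lambda_1h^2=o(r)$. □

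**Proof of the statement in Remark 3.4.** In this example $R\to\infty$, by (5), and the set $\{0<K\le\lambda^2\}$ has measure of order $\nu^{-1/2}$. So $n-p-1$ given observations all have kernel weight at most $\lambda^2$ with probability at least $P_0(x)e^{\delta\sqrt\nu}$, for large $n$.

Restrict $EQ$ to samples in which exactly $p+1$ points have kernel weight above $\lambda^2$. The weights $q_j$ of these points are given by (A.8), with $A$ increased by a nonnegative definite matrix of norm at most $Cn\lambda^2=o(a)$. The limit (A.9) holds uniformly over such perturbations. Using Fatou's lemma in place of dominated convergence in Lemma A.3, we obtain $EQ\ge\{1-o(1)\}e^{\delta\sqrt\nu}R$. Since $\operatorname{Var}\{\hat m(x)\}\ge\sigma^2EQ$, the statement follows. □
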